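# FILTERING OUT HETEROGENEITY: SHARP LIMITS FOR REDUCING A MIXTURE NULL TO A SIMPLE NULL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream drawn from a mixture of $K$ reference distributions can set off a goodness-of-fit alarm only because its mixing weights have moved. We ask whether one can repair the data instead of the test. A *blind filter* is a randomized map, fixed in advance and applied to each observation, that sends all $K$ references to one common law. Such a filter necessarily hides the affine hull of the references. We determine how much it can retain of all other departures at once. For any kernel bounded by one, there is a filter that releases one bit per observation and converts kernel distance $\delta$ from the affine hull into total variation at least $(1-o(1))\,\delta/(2\sqrt{\pi\log K})$. The constant is optimal as $K\to\infty$. A second filter needs no kernel and retains a fraction of order $K^{-1/2}$ of the total variation distance, which is again optimal. The first filter yields an anytime-valid test whose null law is the same for all references and all weights, including adaptively drifting ones. Its cost is a factor $\log K$ in sample size, and this factor is necessary.

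## 1 INTRODUCTION

Monitored populations often consist of subpopulations whose proportions change for harmless reasons. A sequential test designed for a single reference distribution, such as that of Zhou & Liu (2024), treats these changes as evidence. Anonymous (2026) responds by enlarging the null to all mixtures of $K$ references. Their test, SeqGoF, learns a kernel witness from the raw data and recalibrates it against every component in every round.

There is another possible response. Suppose that each observation first passes through a channel under which the $K$ references become indistinguishable. The null is then simple, and every existing test or control chart applies with its null distribution unchanged. Under the null, the output also reveals nothing about the subpopulation of any observation. A constant map has both properties, so the real question is how much evidence can survive.

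For one known alternative, it suffices to release a coin whose bias is a separating witness. The difficulty is that a single channel must serve every alternative, including those arbitrarily close to the null, while cancelling the components exactly. It is not evident that any positive fraction of the distance can be guaranteed independently of the sample space and of the components. We find the best guarantee, both for kernel distance and for total variation.

**Related work.** Statistics with a common law under finitely many distributions go back at least to Dvoretzky et al. (1951). The closest work is Zhang et al. (2024). They show that some blind filter distinguishes a given alternative exactly when it lies outside the span of the references, and they also treat polytopes of alternatives. He & Cheng (2026) show that exact, pivotal e-values on long blocks lose no growth rate for a finite null and a fixed alternative. In both works the construction depends on the alternatives. Blind filters also appear as mechanisms with perfect privacy (Calmon et al., 2015; Rassouli & Gündüz, 2021), where utility is measured under one specified joint law. Khmaladze (1981) removes nuisance parameters asymptotically, and Goldreich (2017) reduces a single known discrete reference to the uniform law. We know of no earlier bound for mixture nulls that holds uniformly over alternatives.

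Several of our tools are borrowed. We use the change of density of Lewis (1978) and the truncate-and-repeat proof of the theorem of Grothendieck (1953); see Diestel et al. (1995). Shared random one-bit queries are used for testing by Acharya et al. (2020). Our schedule of queries follows Levin's work-investment idea (see Goldreich, 2017). Appendix B compares our results with related Banach space theorems.

**Main contributions.** First, we find the optimal retention of kernel distance, including its leading constant (Theorem 1). Second, we find the optimal retention of total variation up to a universal constant (Theorem 2). The filter hides the observation among decoys whose law is rebalanced after each draw. Third, we give a sequential test on the filtered bits with a dimension-free bound on its expected stopping time, and we show that its dependence on $K$ is optimal (Theorem 3).

## 2 PROBLEM FORMULATION

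Let $F_1,\dots,F_K$ be known distributions, not all equal, on a standard Borel space $\mathcal X$. For a finite signed measure $\nu$, write $\nu f=\int f\,d\nu$ and let $\|\nu\|$ be its total variation norm. Set $\mathrm{TV}(P,P')=\|P-P'\|/2$. Euclidean and Hilbert norms are written $|\cdot|$. The letters $c,C$ denote positive universal constants.

Under the *drifting null*, the law of each observation $Y_t$ given the past belongs to $\mathcal P_0=\mathrm{conv}\{F_1,\dots,F_K\}$. Under an alternative, the observations are i.i.d. from some $P$.

A Markov kernel $T$ from $\mathcal X$ to any measurable space is a **blind filter** if
$$TF_1=\dots=TF_K=:U.$$
Under the drifting null, its outputs are i.i.d. from $U$. Equivalently, $T$ annihilates
$$\mathcal D=\mathrm{span}\{F_j-F_1:j\le K\},\qquad n:=\dim\mathcal D\le K-1.$$
By linearity, $TP=U$ for every $P$ in the affine hull $F_1+\mathcal D$. Departures must therefore be measured from that hull.

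Let $k$ be a measurable positive-definite kernel with separable RKHS and $k(x,x)\le1$, and let $\mu_P$ be the mean embedding of $P$. Define
$$\delta_\perp(P)=\mathrm{dist}\big(\mu_P,\ \mathrm{aff}\{\mu_{F_1},\dots,\mu_{F_K}\}\big),\qquad d_\perp(P)=\tfrac12\min_{\nu\in\mathcal D}\|P-F_1-\nu\|.$$
SeqGoF uses the kernel distance $\delta(P)$ to the convex hull. It equals $\delta_\perp(P)$ whenever the nearest mixture has all weights positive.

The quantities of interest are the best fractions that can always be retained:
$$r_{\rm ker}(K)=\inf_{\mathcal X,F,k}\ \sup_{T\text{ blind}}\ \inf_P\frac{\mathrm{TV}(TP,U)}{\delta_\perp(P)},\qquad r_{\rm TV}(K)=\inf_{\mathcal X,F}\ \sup_{T\text{ blind}}\ \inf_P\frac{\mathrm{TV}(TP,U)}{d_\perp(P)}.$$
The inner infima run over all $P$ with a nonzero denominator.

## 3 BLIND FILTERS FOR MIXTURE NULLS

### 3.1 TWO CONSTRUCTIONS

Call a scalar or Hilbert-valued function $f$ *balanced* if $F_jf$ does not depend on $j$. Both filters use coordinates in which this constraint is well conditioned.

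**Lemma 1** (Lewis, 1978). *Let $\rho$ be a finite measure, and let $w:\mathcal X\to\mathbb R^n$ have linearly independent coordinates in $L^1(\rho)$. Among positive definite matrices $A$ with $\int|Aw|\,d\rho\le1$, exactly one maximizes $\det A$. With $0/0=0$, it satisfies*
$$\int\frac{(Aw)(Aw)^\top}{|Aw|}\,d\rho=\frac In .$$

Apply the lemma to the densities $w$ of a basis of $\mathcal D$ with respect to $\rho=\sum_jF_j$. Put $m=|Aw|\rho$ and $u=Aw/|Aw|$, taking $u$ to be a fixed unit vector where $w=0$. Then $m$ is a probability measure and
$$|u|\equiv1,\qquad\int uu^\top dm=I/n,\qquad\mathcal D=\{\langle a,u\rangle m:a\in\mathbb R^n\}.\tag{1}$$
Thus $f$ is balanced exactly when $\int uf\,dm=0$. The operator
$$\Pi f=f-n\Big\langle u,\int uf\,dm\Big\rangle$$
is a projection onto the balanced functions.

**The one-bit filter.** Let $\phi_0(x)$ be the projection of $k(x,\cdot)$ onto the orthogonal complement of $\mathrm{span}\{\mu_{F_j}-\mu_{F_1}\}$. Then $\phi_0$ is balanced, $|\phi_0|\le1$, and $|(P-F_1)\phi_0|=\delta_\perp(P)$.

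A Gaussian projection of $\phi_0$ is balanced, but it may be too large to serve as the bias of a coin. We clip it and rebalance it. The resulting error is small, yet it could conceal an alternative close to the null. We therefore treat the error as a new feature map and repeat. Set
$$\ell=\sqrt{2\log K},\qquad L=\ell+2,\qquad\varepsilon=e^{-\ell}/7,\qquad\kappa=\sqrt{2/\pi}.$$
Let $\gamma=(\gamma_1,\gamma_2,\dots)$ be i.i.d. standard normal variables. Given $\phi_i$, with coordinates $\phi_{i,l}$ in an orthonormal basis, define $G_i(\gamma,x)=\sum_l\gamma_l\phi_{i,l}(x)$, set to zero where the series diverges. Let $R_i=\mathrm{sign}(G_i)(|G_i|-L)_+$. With $\Pi$ acting on the variable $x$, put
$$f_i=\Pi(G_i-R_i),\qquad\phi_{i+1}(x)=\varepsilon^{-1}(\Pi R_i)(\cdot,x)\in L^2(\gamma),$$
$$N_i(\gamma)=L+\sqrt n\,\|R_i(\gamma,\cdot)\|_{L^2(m)}+|F_1f_i|.$$

Independently of the data, draw $\omega=(i,\gamma)$ with density proportional to $(\varepsilon/\kappa)^iN_i(\gamma)$. The density is taken with respect to counting measure on $i\ge0$ and the Gaussian law of $\gamma$. Define the random witness
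$$g_\omega=(f_i-F_1f_i)/N_i .\tag{2}$$
On input $y$, the filter releases $\omega$ and a bit $B\in\{-1,1\}$ with mean $g_\omega(y)$. The next lemma shows that this filter is well defined and blind.

**Lemma 2.** *Each $\phi_i$ is balanced, $|\phi_i|\le1$, and $\mathbb E_\gamma N_i\le\ell+3$. Almost surely, $\sup_x|g_\omega(x)|\le1$ and $F_jg_\omega=0$ for every $j$. For every finite signed measure $\nu$,*
$$\kappa|\nu\phi_i|\le\mathbb E_\gamma|\nu f_i|+\varepsilon|\nu\phi_{i+1}|.\tag{3}$$

**The decoy filter.** The second filter outputs $n$ marked points, one of which may be the input. The points drawn before the input are tilted so as to cancel its information about the component.

Set $\eta=1/(8n)$ and $b_0\equiv1$. We first define a reference law $Q$ for a sequence $(\xi_i,x_i)_{i\le n}$. At step $i$, let $A_i$ be the matrix of Lemma 1 for $w=u$ and $\rho=b_{i-1}m$. Being a unique maximizer, it depends measurably on the past. Put
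$$\lambda_i=|A_iu|,\qquad v_i=A_iu/\lambda_i,\qquad q_i=b_{i-1}\lambda_i m.\tag{4}$$
Then $q_i$ is a probability measure with $\int v_iv_i^\top dq_i=I/n$. Under $Q$, the pair $(\xi_i,x_i)$ has conditional law $Q_i=\mathrm{Unif}\{0,2\}\otimes q_i$. Update
$$e_i(y)=1-\eta-\eta n\big\langle\xi_iv_i(x_i)-q_iv_i,\ v_i(y)\big\rangle,\qquad b_i=b_{i-1}e_i.\tag{5}$$
For every $y$, the factor $e_i(y)$ lies in $[1/2,3/2]$ and has mean $1-\eta$ under $Q_i$.

> **Algorithm 1** Decoy filter
>
> **Require:** an observation $y$ and the coordinates $(m,u)$.
>
> For $i=1,\dots,n$:
>
> 1. Compute the quantities in equation 4.
> 2. If $y$ has already been planted, draw $(\xi_i,x_i)$ from $Q_i$.
> 3. Otherwise, with probability $\eta$, plant it by setting $(\xi_i,x_i)=(2,y)$. With probability $1-\eta$, draw $(\xi_i,x_i)$ with density $e_i(y)/(1-\eta)$ with respect to $Q_i$.
> 4. Compute $b_i$ from equation 5.
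>
> **Output:** $(\xi_i,x_i)_{i\le n}$, with no record of whether or when $y$ was planted.

### 3.2 THEORETICAL GUARANTEES

We begin with kernel distance. Write $\Lambda_K=(\ell+4)/\kappa=\sqrt{\pi\log K}+2\sqrt{2\pi}$.

**Theorem 1** (Kernel distance). *For every distribution $P$, the one-bit filter satisfies*
$$2\,\mathrm{TV}(TP,U)=\mathbb E_\omega|Pg_\omega|\ge\delta_\perp(P)/\Lambda_K.$$
*In the worst case no blind filter, with any output space, improves the leading constant:*
$$r_{\rm ker}(K)=\frac{1+o(1)}{2\sqrt{\pi\log K}}\qquad(K\to\infty).$$

By Pinsker's inequality, the filtered stream carries at least $\delta_\perp(P)^2/(2\Lambda_K^2)$ nats of evidence per observation. This filter depends on the kernel. Since $\delta_\perp\le2d_\perp$ for every kernel, the next result gives a guarantee for all kernels simultaneously.

**Theorem 2** (Total variation). *Algorithm 1 is a blind filter. For every finite signed measure $\nu$,*
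$$\|T\nu\|\ge\frac c{\sqrt n}\,\min_{\nu'\in\mathcal D}\|\nu-\nu'\|.\tag{6}$$
*Moreover, $c/\sqrt K\le r_{\rm TV}(K)\le1/\sqrt K$ for every $K\ge2$.*

**Remark 1.** Every balanced score can be recovered without bias from the output of this one filter. Fix a balanced $h$ with $|h|\le1$ and a probability measure $\rho$. By equation 6, the functional $T\nu\mapsto\nu h$ is well defined on $\{T\nu:\nu\ll\rho\}\subset L^1(T\rho)$ and has norm at most $C\sqrt K$. The Hahn–Banach theorem gives a decoder $\psi$ with $|\psi|\le C\sqrt K$ and $\int\psi(z)T(y,dz)=h(y)$ for $\rho$-almost every $y$.

We next build a test that sees only bits and does not know $P$. Before observing data, draw independent copies $g_1,g_2,\dots$ of the witness in equation 2. Also draw i.i.d. indices $I_1,I_2,\dots$ with $\mathbb P(I_t=i)=p_i\propto i^{-5/4}$. At time $t$, release a bit $B_t$ with mean $g_{I_t}(Y_t)$. Define
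$$M_t=\sum_{i,j\ge1}\ \sum_{s=\pm1}\frac{\prod_{t'\le t}\big(1+s2^{-j}B_{t'}\mathbb I\{I_{t'}=i\}\big)}{2i(i+1)j(j+1)},\qquad\tau_\alpha=\inf\{t:M_t\ge1/\alpha\}.$$

**Theorem 3** (Sequential testing).

*(a) Under the drifting null, $(M_t)$ is a nonnegative martingale whose law does not depend on the components, the weights or the kernel. In particular, $\mathbb P(\tau_\alpha<\infty)\le\alpha$.*

*(b) If $\delta_\perp(P)>0$, then*
$$\mathbb E_P\tau_\alpha\le\frac{C\log K}{\delta_\perp(P)^2}\Big(\log\frac2\alpha+\log\log\frac{4\Lambda_K}{\delta_\perp(P)}\Big).$$

*(c) For large $K$ there are components and a kernel for which the following holds for all sufficiently small $\delta>0$. Let the observations pass through any blind filters $T_1,T_2,\dots$, chosen independently of the data and possibly at random. Suppose that a test based on the filters and their outputs has level $\alpha<1/4$. If it rejects by time $t$ with probability at least $1/2$ whenever $\delta_\perp(P)=\delta$, then*
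$$t\ge(1-o(1))\,\frac{\log K}{\delta^2}\log\frac1{4\alpha}.$$
*Here $o(1)$ depends only on $K$.*

## 4 EXTREMAL EXAMPLES

The following examples prove the upper bounds on $r_{\rm ker}$ and $r_{\rm TV}$. For the alternatives used in these bounds, the distances to the affine and convex hulls coincide.

**Example 1: Components with a common mean.** Let $d=\lceil\log^2K\rceil$. We claim that the unit ball of $\mathbb R^d$ contains a set $\mathcal X$ of $K$ points whose convex hull contains the centered ball of radius
$$a=(1-o(1))\,\ell/\sqrt d.$$

To see this, fix $\zeta\in(0,1)$ and draw $K$ standard Gaussian vectors $Z_i$. All have norm at most $(1+\zeta)\sqrt d$, except with probability $Ke^{-\zeta^2d/2}\to0$. For a fixed unit vector $\theta$ and large $K$,
$$\mathbb P\big(\max_i\langle Z_i,\theta\rangle<(1-\zeta)\ell\big)\le\exp\big(-K^{1-(1-\zeta)^2+o(1)}\big)\le e^{-K^\zeta}.$$
Take a union bound over a $d^{-1/2}$-net of the sphere with at most $(3\sqrt d)^d$ points. With probability tending to one, $\max_i\langle Z_i,\theta\rangle\ge(1-\zeta)\ell-2$ for all unit $\theta$. Dividing the points by $(1+\zeta)\sqrt d$ and letting $\zeta\to0$ slowly proves the claim.

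The space $\mathcal Z=\{\nu\in\mathbb R^{\mathcal X}:\sum_x\nu(x)x=0\}$ contains a strictly positive vector, because $0$ is interior to the hull. It is therefore spanned by $K$ strictly positive probability vectors $F_1,\dots,F_K$. With $k(x,y)=\langle x,y\rangle$, we have $\delta(P)=\delta_\perp(P)=|\mathbb E_PY|$.

Let $T$ be blind. Each $T(x,\cdot)$ has a density $t(x,z)$ with respect to $U$. For almost every $z$, blindness makes $t(\cdot,z)-1$ orthogonal to $\mathcal Z$. Hence
$$t(x,z)=1+\langle v(z),x\rangle,\qquad|v(z)|\le1/a,$$
where the bound follows from $t\ge0$. For $\delta\le a$ and a unit vector $\theta$, choose $P_\theta$ with mean $\delta\theta$. Then $TP_\theta$ has density $1+\delta\langle v,\theta\rangle$. For uniform $\theta$ we have $\mathbb E|\theta_1|\sim\kappa/\sqrt d$ and $\mathbb E\theta_1^2=1/d$, so
$$\mathbb E_\theta\mathrm{TV}(TP_\theta,U)\le\frac{(1+o(1))\,\delta}{2\sqrt{\pi\log K}},\qquad\mathbb E_\theta\chi^2(TP_\theta\|U)\le\frac{(1+o(1))\,\delta^2}{2\log K}.\tag{7}$$
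The first inequality bounds $r_{\rm ker}(K)$ from above. Requiring a characteristic kernel does not help: replacing $k$ by $(1-\zeta)k+\zeta\mathbb I\{x=y\}$ leaves $\delta_\perp(P_\theta)\ge\sqrt{1-\zeta}\,\delta$.

**Example 2: Disjoint components.** Let $\mathcal X=\{1,\dots,K\}\times\{\pm1\}$, with $F_j$ uniform on $\{j\}\times\{\pm1\}$. Any blind filter has densities $t((j,\pm1),z)=1\pm a_j(z)$ with $|a_j|\le1$.

For signs $s_1,\dots,s_K$, let $P_s$ be uniform on the points $(j,s_j)$. The balanced function $h(j,y)=s_jy$ shows that $d_\perp(P_s)\ge1/2$, and the uniform mixture attains this distance. Averaging over independent uniform signs gives
$$\mathbb E_s\mathrm{TV}(TP_s,U)=\frac1{2K}\,\mathbb E_{z,s}\Big|\sum_js_ja_j(z)\Big|\le\frac1{2\sqrt K}.$$
Thus $r_{\rm TV}(K)\le1/\sqrt K$.

This example also shows that no fixed fraction of relative entropy can be retained, even for $K=2$. Mix $F_1$ with a point mass at $(2,+1)$ of weight $w$. Its relative entropy from $\mathcal P_0$ is $w\log2$. After any blind filter it has density $1+wa_2$, and hence relative entropy at most $w^2$.

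## 5 DISCUSSION

Heterogeneity can be removed from a stream before any test is chosen. The worst-case loss is of order $\sqrt{\log K}$ for a given kernel and $\sqrt K$ for total variation. Neither bound depends on the dimension of the data or on how strongly the components overlap.

The filters require known components, and no blind filter can detect a distribution that lies in their affine hull but outside their convex hull. We have not determined the leading constant in Theorem 2. We also have not studied the cost of evaluating the integrals in the constructions, and we report no experiments.

## REFERENCES

J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Transactions on Information Theory*, 66, 2020.

Anonymous. Nonparametric sequential goodness-of-fit testing under heterogeneity. Under review for ICLR 2027, 2026.

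F. Calmon, A. Makhdoumi, and M. Médard. Fundamental limits of perfect privacy. In *ISIT*, 2015.

J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Boletim da Sociedade de Matemática de São Paulo*, 8, 1953.

H. He and G. Cheng. Asymptotically lossless exact and pivotal e-values. *arXiv:2609.27923*, 2026.

M. Kadec and M. Snobar. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10, 1971.

E. Khmaladze. Martingale approach in the theory of goodness-of-fit tests. *Theory of Probability and Its Applications*, 26, 1981.

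S. Kislyakov. On spaces with "small" annihilators. *Zapiski Nauchnykh Seminarov LOMI*, 65, 1976.

D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

G. Pisier. Une nouvelle classe d'espaces de Banach vérifiant le théorème de Grothendieck. *Annales de l'Institut Fourier*, 28, 1978.

B. Rassouli and D. Gündüz. On perfect privacy. *IEEE Journal on Selected Areas in Information Theory*, 2, 2021.

Z. Zhang, A. Ramdas, and R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. *Annals of Statistics*, 52, 2024.

Z. Zhou and W. Liu. Sequential kernel goodness-of-fit testing. In *ICML*, 2024.

## A PROOFS

### A.1 PROOF OF LEMMA 1

The map $A\mapsto\int|Aw|\,d\rho$ is a norm on $n\times n$ matrices, and it is invariant under left multiplication by orthogonal matrices. By compactness and polar decomposition, the determinant attains its maximum over the unit ball at a positive definite $A$ of norm one. Strict concavity of $\log\det$ gives uniqueness among positive definite matrices.

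For any matrix $B$, the function
$$t\mapsto\log\det((I+tB)A)-n\log\int|(I+tB)Aw|\,d\rho$$
has a local maximum at zero. Differentiating gives $\mathrm{tr}\,B=n\int\langle Aw,BAw\rangle/|Aw|\,d\rho$. Since $B$ is arbitrary, the identity follows. □

### A.2 PROOF OF LEMMA 2

Assume inductively that $\phi_i$ is balanced and $|\phi_i|\le1$, and drop the index from $G,R,f,N$.

**Step 1: The clipping error.** Each $G(\cdot,x)$ is centered normal with variance at most one. With $\varphi$ the standard normal density,
$$\mathbb E_\gamma R(\gamma,x)^2\le2\int_0^\infty t^2\varphi(L)e^{-Lt}dt=\frac{4\varphi(L)}{L^3}=:\varrho^2.$$
We have $(1+\sqrt n)^2\le2K$, $L>3$ and $\varphi(L)=e^{-2\ell-2}/(K\sqrt{2\pi})$. Therefore
$$(1+\sqrt n)^2\varrho^2\le\frac{8e^{-2}}{27\sqrt{2\pi}}\,e^{-2\ell}\le\varepsilon^2.$$
By equation 1 and Cauchy–Schwarz, $n\int|\langle u(x),u(y)\rangle|\,m(dy)\le\sqrt n$. Minkowski's inequality now gives
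$$\|(\Pi R)(\cdot,x)\|_{L^2(\gamma)}\le(1+\sqrt n)\varrho\le\varepsilon.$$
Hence $|\phi_{i+1}|\le1$. It is balanced because $\int u\,\Pi R\,dm=0$ almost surely.

**Step 2: The decomposition.** For each finite signed measure $\nu$, Fubini's theorem gives $\nu G=\sum_l\gamma_l\,\nu\phi_{i,l}$ almost surely. Thus $\mathbb E_\gamma|\nu G|=\kappa|\nu\phi_i|$.

Applying this to a basis of $\mathcal D$ shows that $\int uG\,dm=0$ almost surely. Consequently $G=\Pi G=f+\Pi R$. Integrating against $\nu$ and using $\mathbb E_\gamma|\nu\Pi R|\le\varepsilon|\nu\phi_{i+1}|$ proves equation 3.

**Step 3: The normalization.** The same identity gives $f=(G-R)+n\langle u,\int uR\,dm\rangle$. The first term is bounded by $L$. By equation 1, the second is bounded by $\sqrt n\,\|R\|_{L^2(m)}$. Thus $|g_\omega|\le1$. Since $f$ is balanced, $F_jg_\omega=0$ for all $j$.

Finally, $\mathbb E_\gamma|F_1f|\le\mathbb E_\gamma|F_1G|+\mathbb E_\gamma|F_1\Pi R|\le\kappa+\varepsilon$. Since $\varepsilon<0.05$,
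$$\mathbb E_\gamma N\le L+\sqrt n\varrho+\kappa+\varepsilon\le\ell+3.\qquad\square$$

### A.3 PROOF OF THEOREM 1

The normalizing constant of the law of $\omega$ satisfies
$$Z=\sum_{i\ge0}(\varepsilon/\kappa)^i\,\mathbb E_\gamma N_i\le\frac{\ell+3}{1-\varepsilon/\kappa}\le\ell+4,$$
because $(\ell+4)\varepsilon\le4/7<\kappa$.

Take $\nu=P-F_1$, multiply equation 3 by $(\varepsilon/\kappa)^i$, and sum over $i$. The terms involving $\phi_i$ telescope, and $|\nu\phi_i|\le2$. We obtain
$$\kappa\,\delta_\perp(P)\le\sum_{i\ge0}(\varepsilon/\kappa)^i\,\mathbb E_\gamma|\nu f_i|=Z\,\mathbb E_\omega|Pg_\omega|.$$
Given $\omega$, the bit has mean $Pg_\omega$ under $P$ and mean zero under the null. Hence $2\,\mathrm{TV}(TP,U)=\mathbb E_\omega|Pg_\omega|$. This proves the first claim and $r_{\rm ker}(K)\ge1/(2\Lambda_K)$. Equation 7 supplies the matching upper bound. □

### A.4 PROOF OF THEOREM 2

Expectations are under $Q$, and $\mathbb E_{i-1}$ conditions on the first $i-1$ steps. Within step $i$, abbreviate $b=b_{i-1}$ and drop the index from $A,\lambda,v,q$. Until Step 5, we take $\nu=rm$ with $r\in L^1(m)$.

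**Step 1: The output density is a martingale.** Runs that never plant the input contribute $\int b_nr\,dm$ to $d(T\nu)/dQ$. Runs that plant it at step $i$ give $x_i$ the measure $\eta b_{i-1}r\,m$ and set $\xi_i=2$. By equation 4, their contribution is $\eta\xi_ir(x_i)/\lambda_i(x_i)$. Hence $d(T\nu)/dQ=S_n$, where
$$S_i=\int b_ir\,dm+\eta\sum_{j\le i}\xi_j\frac{r(x_j)}{\lambda_j(x_j)}.$$
Equation 5 gives
$$\Delta_i:=S_i-S_{i-1}=\eta\big(\xi_i\,\tilde r(x_i)-q\tilde r\big),\qquad\tilde r=\frac r\lambda-n\langle v,z\rangle,\qquad z=\int brv\,dm.\tag{8}$$
So $(S_i)$ is a martingale and $\|T\nu\|=\mathbb E|S_n|$.

If $\nu\in\mathcal D$, then at each step $r=\langle a,Au\rangle=\lambda\langle a,v\rangle$ for some $a$. It follows that $z=a/n$ and $\tilde r=0$. Also $S_0=\nu(\mathcal X)=0$. Thus $T\nu=0$, and the filter is blind.

**Step 2: Moments of the weights.** For each $y$, the variable $e_i(y)-1$ lies in $[-1/2,1/2]$. Its conditional mean is $-\eta$, and its conditional variance is at most $(\eta n)^2\cdot2/n$. For each fixed real $p$, Taylor's formula gives $\mathbb E_{i-1}e_i(y)^p\le1+C_p/n$. Hence
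$$\sup_{y,\ i\le n}\mathbb E\,b_i(y)^p\le e^{C_p}.\tag{9}$$

**Step 3: Stability of the coordinates.** We claim that
$$\int\lambda^2dm\le\int b^{-2}dm.\tag{10}$$
Both $u$ under $m$ and $v$ under $q$ have second moment matrix $I/n$. Also $|A^2u|\ge\langle A^2u,u\rangle=\lambda^2$, so $|Av|\ge\lambda$. Therefore
$$\int\lambda^2dm=\frac{\mathrm{tr}A^2}n=\int|Av|^2dq\ge\int b\lambda^3dm.$$
Hölder's inequality gives $\int\lambda^2dm\le(\int b\lambda^3dm)^{2/3}(\int b^{-2}dm)^{1/3}$. Combining the two proves equation 10.

**Step 4: The martingale moves by order $n^{-1/2}$.** Suppose $\nu\notin\mathcal D$. After subtracting a nearest element of $\mathcal D$ and rescaling, we may assume $\|\nu\|=\mathrm{dist}(\nu,\mathcal D)=1$. The Hahn–Banach theorem gives $h$ with
$$|h|\le1,\qquad\int hu\,dm=0,\qquad\int hr\,dm=1.$$

For $\sigma>0$, let $H(s)=\max_{|t|\le1}(ts-\sigma t^2)$. This function is convex and differentiable, with $0\le H(s)\le|s|$. If $|s|\le\sigma$, the maximizer is $H'(s)=s/(2\sigma)$. Substituting $H'(s)+t$ in the maximum defining $H(s+\Delta)$ shows that
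$$H(s+\Delta)\ge H(s)+H'(s)\Delta+t\Delta-\sigma t^2\qquad(|s|\le\sigma,\ |t|\le1/2).\tag{11}$$
By convexity, the inequality also holds for every $s$ when $t=0$.

For $\theta>0$, apply equation 11 with $s=S_{i-1}$, $\Delta=\Delta_i$ and
$$t_i=\theta(\xi_i-1)\frac{h(x_i)}{b(x_i)}\,\mathbb I\{b(x_i)\ge2\theta\}\,\mathbb I\{|S_{i-1}|\le\sigma\}.$$
By Cauchy–Schwarz and equations 9 and 10,
$$\mathbb Et_i^2\le\theta^2\,\mathbb E\int\frac\lambda b\,dm\le\theta^2\,\mathbb E\int b^{-2}dm\le C\theta^2.$$

Next, $\lambda\tilde r=r-n\langle Au,z\rangle$, so $\int h\lambda\tilde r\,dm=1$. We also have $\mathbb E(\xi_i-1)=0$ and $\mathbb E\xi_i(\xi_i-1)=1$. Equation 8 therefore gives
$$\mathbb E_{i-1}t_i\Delta_i=\theta\eta\,\mathbb I\{|S_{i-1}|\le\sigma\}\int_{b\ge2\theta}h\lambda\tilde r\,dm\ \ge\ \theta\eta\big(\mathbb I\{|S_{i-1}|\le\sigma\}-J\big),$$
where
$$J=\int_{b<2\theta}\big(|r|+n\lambda|z|\big)dm\le4\theta^2\Big[\int b^{-2}|r|\,dm+n|z|\Big(\int b^{-6}dm\Big)^{1/2}\Big].$$
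For the last inequality we used $\mathbb I\{b<2\theta\}\le4\theta^2b^{-2}$, Cauchy–Schwarz, equation 10, and $\int b^{-2}dm\int b^{-4}dm\le\int b^{-6}dm$.

Since $|r|m$ is a probability measure, $|z|^2\le\int b^2|r|\,dm$. Equation 9 and Cauchy–Schwarz then give $\mathbb EJ\le Cn\theta^2$. The term $H'(S_{i-1})\Delta_i$ has mean zero. So, for a universal $C_0$,
$$\mathbb EH(S_i)-\mathbb EH(S_{i-1})\ge\theta\eta\big(\mathbb P(|S_{i-1}|\le\sigma)-C_0n\theta^2\big)-C_0\sigma\theta^2.$$

Choose $\theta=(8C_0n)^{-1/2}$ and $\sigma=\eta/(8C_0\theta)$. Both are constant multiples of $n^{-1/2}$. Suppose that $\mathbb E|S_n|<\sigma/2$. Since $|S_i|$ is a submartingale, Markov's inequality gives $\mathbb P(|S_{i-1}|\le\sigma)\ge1/2$ for all $i$. Each increment above is then at least $\theta\eta/4$, so
$$\mathbb E|S_n|\ge\mathbb EH(S_n)\ge n\theta\eta/4=\theta/32.$$
In either case $\|T\nu\|\ge\min(\sigma/2,\theta/32)\ge c/\sqrt n$.

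**Step 5: Singular parts.** Write a general measure as $\nu=rm+\nu_s$, where $\nu_s$ is carried by an $m$-null set $\mathcal N$. Let $s$ be the sign of $\nu_s$ on $\mathcal N$. Define a function of the output to equal $s(x_i)$ at the first $x_i\in\mathcal N$, and zero if there is none.

Decoys avoid $\mathcal N$ almost surely, and the input is planted with probability $1-(1-\eta)^n>1/9$. Integrating this function against $T\nu$ gives $\|T\nu\|\ge\|\nu_s\|/9$. It follows that $\|T(rm)\|\le\|T\nu\|+\|\nu_s\|\le10\|T\nu\|$. Since every element of $\mathcal D$ is dominated by $m$,
$$\mathrm{dist}(\nu,\mathcal D)=\mathrm{dist}(rm,\mathcal D)+\|\nu_s\|\le(10\sqrt n/c+9)\,\|T\nu\|.$$
This proves equation 6 after adjusting $c$. Taking $\nu=P-F_1$ gives the lower bound on $r_{\rm TV}(K)$, and Example 2 gives the upper bound. □

### A.5 PROOF OF THEOREM 3

**(a)** Given the past, the witnesses and the indices, the bit $B_t$ is fair, because $F_jg_{I_t}=0$ for all $j$. The pairs $(I_t,B_t)$ are therefore i.i.d. with a fixed law. The process $M_t$ is a convex combination of nonnegative martingales in these pairs, each starting at one. Ville's inequality bounds the rejection probability.

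**(b)** Put $\beta=\delta_\perp(P)/\Lambda_K$ and $\beta_i=|Pg_i|\le1$. Theorem 1 gives $\mathbb E\beta_i\ge\beta$. Let $W=\inf_i i^{3/4}\beta/\beta_i$. By independence and Jensen's inequality,
$$\mathbb P(W>x)\le\exp\Big(-\sum_i\mathbb P(\beta_1\ge i^{3/4}\beta/x)\Big)=\exp\big(-\mathbb E\lfloor(x\beta_1/\beta)^{4/3}\rfloor\big)\le e^{1-x^{4/3}}.$$
Thus $W$ is finite almost surely, and the infimum is attained.

Condition on the witnesses and let $i$ attain it. Choose $s=\mathrm{sign}(Pg_i)$ and $j$ with $2^{-j}\in(\beta_i/4,\beta_i/2]$. The logarithm of the corresponding product in $M_t$ is a random walk with bounded steps, each at most $\log(3/2)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, its drift is at least
$$p_i(2^{-j}\beta_i-4^{-j})\ge p_i\beta_i^2/8\ge c\,i^{1/4}\beta^2/W^2.$$
The test has stopped by the time this product reaches $2i(i+1)j(j+1)/\alpha$. Wald's identity therefore bounds the conditional mean of $\tau_\alpha$ by
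$$\frac{CW^2}{i^{1/4}\beta^2}\log\frac{3i(i+1)j(j+1)}\alpha\le\frac{C'W^2}{\beta^2}\Big(\log\frac2\alpha+\log\log\frac4\beta+\log(2+W)\Big),$$
where we used $j\le\log_2(4W/\beta)$. Averaging over $W$ and using $\Lambda_K^2\le C\log K$ proves the claim.

**(c)** Use Example 1 with $\delta\le a$. Given the filters, the outputs are independent, and relative entropy is at most $\chi^2$. By equation 7, there is a $\theta$ for which the joint law of the filters and the first $t$ outputs has relative entropy at most $(1+o(1))\,t\delta^2/(2\log K)$ from its null law.

Rejection by time $t$ has probability at least $1/2$ under $P_\theta$ and at most $\alpha$ under the null. By data processing, the same relative entropy is at least $\frac12\log\frac1{4\alpha}$. Comparing the two bounds completes the proof. □

## B COMPARISON WITH EARLIER RESULTS

Proposition 3.3 of Zhang et al. (2024) provides, for each $P$ outside the span, a blind filter with $TP\ne U$. Theorems 1 and 2 reverse the quantifiers and give the optimal quantitative form of this statement.

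Without the constraints $F_jg=0$, the inequality $|\nu\phi|\le C\,\mathbb E|\nu g|$ for a random $g$ bounded by one is Grothendieck's theorem in Pietsch's form (Diestel et al., 1995). Kislyakov (1976) and Pisier (1978) extend it to quotients of $L^1$ by reflexive subspaces, with constants that depend on the subspace. For the finite-dimensional subspaces arising here, Theorem 1 identifies the worst constant as $(1+o(1))\sqrt{\pi\log K}$. It also shows that general Markov kernels do no better than one bit.

Kadec & Snobar (1971) give a projection onto $\mathcal D$ of norm at most $\sqrt n$. Its complement, rescaled, is a contraction that annihilates $\mathcal D$ and satisfies an inequality like equation 6. That operator is signed, so it cannot be applied to a sample, and positivity is a separate obstruction. In Example 2, the signed map that takes the odd part of a measure in its second coordinate preserves $d_\perp$ exactly, while every blind filter loses a factor $\sqrt K$. Theorem 2 shows that removing $\mathcal D$ and enforcing positivity together cost only $O(\sqrt K)$.
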